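\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\agg}{\mathrm{agg}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\Lreg}{\mathcal L_{\mathrm{reg}}}
\newcommand{\Lmae}{\mathcal L_{\mathrm{MAE}}}
\newcommand{\tc}{\theta_{\mathrm c}}
\newcommand{\te}{\theta_{\mathrm e}}
\newcommand{\cN}{\mathcal N}

\title{Graph neural networks learn Bellman--Ford from random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) can be forced to compute shortest paths on graphs of every size by training it on a few small graphs. Nerem, Chen, Dasgupta and Wang proved this for an $L_0$-regularized loss, and Wittig et al.\ for an $L_1$-type loss. Both proofs use training graphs whose edge weights are chosen by hand. We show that random training data suffice. The training graphs may have any topology of sufficient depth, and their weights may have any independent bounded densities on $[0,1]$. For an $L$-layer min-aggregation GNN with $m$-layer MLPs of any width, $\widetilde O((mL)^2)$ examples guarantee, with high probability, that every network within $\epsilon$ of the minimum sparsity-regularized loss executes $K$ steps of Bellman--Ford on all graphs with relative error $O(\epsilon)$. The implied constant depends on the shape of the training data, but does not grow with their number. For $L=K$ the number of examples is optimal up to logarithmic factors. We also prove a guarantee for a convex penalty, with polynomially many random examples and no restriction on the width of the messages.
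\end{abstract}

\section{Introduction}

Learning theory usually promises accuracy on most inputs from the training distribution. An algorithm is held to a higher standard, since it must be right on every input. The difference is clearest for problems on graphs. A model is trained on small random instances and then applied to instances that are larger, differently shaped, and outside the support of the training distribution.

Shortest paths are the standard test of whether this gap can be closed. One step of the Bellman--Ford (BF) algorithm replaces the distance estimate $x_v$ at each node by
\begin{equation}\label{eq:bf}
\min\{x_u+w_{uv}:u\in\cN(v)\},
\end{equation}
and a GNN with min aggregation can express this step with very few parameters. Nerem, Chen, Dasgupta and Wang~\cite{nerem} turned this observation into a guarantee. They constructed a set of $\Theta(K^2)$ graphs such that, on any training set containing it, a network within a sufficiently small $\epsilon$ of the minimum $L_0$-regularized loss executes $K$ steps of BF on all graphs. The relative error is $O(M\epsilon)$, where $M=\Omega(K^3)$ is the total number of labels.

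Their training set consists of paths that agree in all but one or two weights, and a symmetric ladder with weights $0$ and $1$. The proof relies on these exact coincidences, which have probability zero when weights are drawn from a continuous distribution. Later guarantees also use designed instances~\cite{wittig,numeroso}. This leaves open whether extrapolation comes from the architecture and the regularizer, or whether it also needs a teacher who chooses the weights.

\begin{tcolorbox}[colframe=blue!50,colback=blue!10,boxrule=0.5pt,arc=5pt]
No such teacher is needed. With high probability over polynomially many small, randomly weighted graphs, every network of nearly minimal regularized loss approximates Bellman--Ford on every graph. Every exact minimizer implements it exactly.
\end{tcolorbox}

\paragraph{Contribution.}
We work with the architecture of~\cite{nerem}, including its biases, skip connections, signed weights and arbitrary width.
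\begin{enumerate}
\item \emph{Random training data} (Theorem~\ref{thm:main}). With the loss of~\cite{nerem}, the designed set can be replaced by random examples and a single edge of arbitrary positive weight. Sparse Erd\H os--R\'enyi graphs supply both. If the parameters that read edge weights are left out of the penalty, sufficiently deep random examples alone are enough. The error depends on the number of labels per example, in place of the total $M$. On random paths it is $O(K\epsilon)$ when all nodes are labeled and $O(\epsilon)$ when only the last one is.
\item \emph{A convex penalty} (Theorem~\ref{thm:convex}). A similar conclusion holds for an $L_1$-type penalty, with no designed example.
\item \emph{A matching lower bound} (Theorem~\ref{thm:lower}). For $L=K$, the $L_0$-regularized losses need $\widetilde\Theta((mK)^2)$ random examples.
\end{enumerate}

\subsection{Related work}

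\paragraph{Neural algorithmic alignment.}
The correspondence between message passing and dynamic programming is developed in~\cite{xu20,dudzik}, and its empirical use goes back at least to~\cite{velickovic}. After~\cite{nerem}, the closest result to ours is by Wittig et al.~\cite{wittig}. They reduce the training set to $K+1$ designed examples and use a differentiable $L_1$-type penalty, for $K$-layer networks with one coordinate before aggregation. Theorem~\ref{thm:convex} needs neither designed examples nor one-dimensional messages. It uses more examples and a different penalty, so it does not decide their conjecture on removing the latter assumption from their own theorem. Numeroso~\cite{numeroso} shows that a network with nonnegative weights that is accurate on designed instances contains an exact dynamic program, which can be extracted from it. Fetrat Qharabagh et al.~\cite{fetrat} obtain exact execution in the neural tangent kernel regime by training on the local instructions of an algorithm.

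\paragraph{Size generalization.}
GNNs that fit small graphs can fail on large ones~\cite{yehudai}. Xu et al.~\cite{xu21} prove extrapolation for the maximum degree problem in the kernel regime. Wittig et al.\ also give a general Lipschitz framework, in which the training set is a cover of the input space that becomes finer as the target error decreases. In our results one sample serves for all accuracies, including zero error.

\paragraph{Techniques.}
Counting nonzero parameters, using the symmetry of a single edge, and reducing a sparse network to a scalar recursion are ideas of~\cite{nerem}. Bounded densities, and exposing one weight at a time, come from smoothed analysis~\cite{beier}. We pass from a fixed network to all networks by the small-ball method~\cite{mendelson} and the usual layerwise counting of sign patterns~\cite{goldberg,bartlett}. The convex case uses a variant of the path norm~\cite{neyshabur}. The lower bound rests on the memorization theorem of~\cite{vardi}.

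\section{Extrapolation Guarantees}

\subsection{Model}

An attributed graph $G$ is a finite undirected graph with node features $x_v\ge0$ and edge weights $w_{uv}\ge0$. Each node belongs to its own neighborhood $\cN(v)$, with $w_{vv}=0$. Let $\Gamma$ apply \eqref{eq:bf} at every node. The target is
\[
y_v(G)=x_v(\Gamma^K(G)).
\]
A \emph{$t$-step instance} with source $s$ is obtained by applying $\Gamma^t$ to the features $x_s=0$ and $x_v=\beta$ for $v\ne s$. The constant $\beta$ marks nodes not yet reached.

\begin{definition}[MinAgg GNN~\cite{nerem}]
Fix $L\ge K\ge1$ and $m,d\ge1$. Starting from $h_v^{(0)}=x_v$, the network computes, for $\ell=1,\dots,L$,
\[
h_v^{(\ell)}=f^{\up,(\ell)}\Big(\min_{u\in\cN(v)}f^{\agg,(\ell)}\big(h_u^{(\ell-1)}\oplus w_{uv}\big)\ \oplus\ h_v^{(\ell-1)}\Big).
\]
Here $\oplus$ is concatenation and the minimum is coordinatewise. Each $f$ is a composition of $m$ maps $z\mapsto\sigma(Wz+\text{bias})$, where $\sigma$ is the ReLU. All hidden dimensions equal $d$, and the output $h_v^{(L)}$ is a scalar.
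\end{definition}

We divide the parameters $\theta$ into the \emph{edge parameters} $\te$, which multiply $w_{uv}$ in the first matrix of each $f^{\agg,(\ell)}$, and the \emph{core parameters} $\tc$, which are all other weights and all biases. We write $D=mL+mK$.

A training set is a list of $M$ labeled nodes $(G,v)$, in graphs whose features and weights lie in $[0,\beta]$. For a penalty $R$ and $\eta>0$, the loss is
\[
\Lreg(\theta)=\Lmae(\theta)+\eta R(\theta),\qquad
\Lmae(\theta)=\frac1M\sum_{(G,v)}\big|h_v^{(L)}(G)-y_v(G)\big|.
\]

\begin{definition}[Frontier example]
Fix a graph with at most $n\le\beta$ nodes, a source $s$, an integer $t\ge1$, and a node $v$ at hop distance exactly $t+K$ from $s$. Draw the edge weights independently from densities on $[0,1]$ bounded by $\phi$, and let $G$ be the resulting $t$-step instance. We call $(G,v)$ a \emph{frontier example}. For $1\le j\le t+K$, its \emph{level} $E_j$ is the set of $j$th edges of the $s$--$v$ paths with $t+K$ edges. Its \emph{breadth} is $\max_j|E_j|$.
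\end{definition}

Thus $v$ is a node that BF first reaches in the last of the $K$ steps being learned. From now on, $N$ of the $M$ labeled nodes are independent frontier examples of breadth at most $b$. Their graphs, sources, densities and values of $t$ may differ. The other labeled nodes are arbitrary and may lie in the same graphs. Put
\[
\kappa=\frac{N}{32\,b\,\phi\,M}.
\]

\subsection{Toy Example}

Take $K=1$ and the model $h_v=\min_{u\in\cN(v)}(c_0x_u+c_1w_{uv})$ with $c_0,c_1>0$. Consider the 1-step instance on a path with two uniformly random weights $w_1,w_2$. At the last node the residual is
\[
\min\{c_0\beta,\ c_0w_1+c_1w_2\}-(w_1+w_2).
\]
As a function of $w_2$ it has at most two linear pieces, with slopes $c_1-1$ and $-1$. It therefore lies in $[-r,r]$ with probability at most $4r/\min\{1,|c_1-1|\}$. Varying $w_1$ gives the same statement for $c_0$. Hence a small average error forces both coefficients to be near $1$, and then the model is accurate on every graph.

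The general proof also compares slopes. Its main task is to show that every network that is no more expensive than BF, and computes something else, has the wrong slope on an entire level of edges.

\subsection{Main Result}

An \emph{isolated edge} is a $t$-step instance, for any $t\ge0$, in which the connected component of the source is one edge of positive weight. The letter $C$ denotes sufficiently large absolute constants.

\begin{theorem}\label{thm:main}
Let $0<\rho<1$ and
\begin{equation}\label{eq:N}
N\ge C\big((mL)^2\log(2mLn)+\log(1/\rho)\big).
\end{equation}
Consider either of the following settings.
\begin{enumerate}
\item[(a)] $R(\theta)=\|\theta\|_0$ and $S=D+K$. The training set labels both ends of some isolated edges of total weight $\Lambda>0$, and $\eta\le\min\{\kappa,\Lambda/M\}/(S+1)$.
\item[(b)] $R(\theta)=\|\tc\|_0$ and $S=D$. The frontier examples satisfy $t+K>L$, and $\eta\le\kappa/(S+1)$.
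\end{enumerate}
With probability at least $1-\rho$, the minimum of $\Lreg$ is $\eta S$, and every network with $\Lreg\le\eta S+\epsilon$, where $0\le\epsilon<\eta$, satisfies
\[
(1-\epsilon/\kappa)\,y_v(G)\le h_v^{(L)}(G)\le(1+\epsilon/\kappa)\,y_v(G)
\]
for every attributed graph $G$ and every node $v$.
\end{theorem}

Setting (a) uses the loss of~\cite{nerem}. In setting (b), the condition $t+K>L$ is automatic when $L=K$. The isolated edge and this condition cannot both be omitted (Remark~\ref{rem:needed}). Remark~\ref{rem:zero} treats $0$-step instances.

\begin{proof}[Proof Sketch]\leavevmode
\begin{enumerate}
\item \textbf{Budget.} BF has loss $\eta S$, so a near-minimizer has $R(\theta)\le S$.
\item \textbf{Sparsity structure.} Within this budget there are two possibilities. The output may be nonincreasing in every weight of some level. Otherwise the network runs BF with the initial features multiplied by some $c_0$, and the weights at step $k$ multiplied by some $c_k$.
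\item \textbf{Random weights.} An optimal path crosses every level, and the label has slope $1$ in each of its weights. A network whose slope is wrong by $\delta$ on a whole level has error of order $\delta/(b\phi)$ with probability at least $1/2$.
\item \textbf{Uniformity.} Under \eqref{eq:N} these errors appear in the sample for all sparse networks at once. This excludes the first possibility and gives $|c_k-1|\le\epsilon/\kappa$ in the second.
\end{enumerate}
The full proof is in Appendices~\ref{app:random} and~\ref{app:sparse}.
\end{proof}

The theorem applies to ordinary i.i.d.\ training sets.

\begin{corollary}\label{cor:iid}
Fix a distribution over graphs with a source and at most $n\le\beta$ nodes. Suppose that with probability at least $p$ some node is at hop distance $K+1$ from the source. Draw at least $Cp^{-1}((mL)^2\log(2mLn)+\log(1/\rho))$ independent graphs with i.i.d.\ uniform weights on $[0,1]$. Form their 1-step instances and label all nodes within $K+1$ hops of the source. Suppose that either
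\begin{enumerate}
\item[(a)] $R=\|\theta\|_0$ and the component of the source is a single edge with probability at least $p$, or
\item[(b)] $R=\|\tc\|_0$ and $L=K$.
\end{enumerate}
If $\eta\le p/(32n^3(S+1))$, then the conclusion of Theorem~\ref{thm:main} holds with $\epsilon/\kappa$ replaced by $32n^3\epsilon/p$.
\end{corollary}

For example, take the Erd\H os--R\'enyi graph $G(n,\lambda/n)$ with fixed $\lambda>1$ and $n\ge n_0(\lambda,K)$. The neighborhood of the source converges to a Poisson branching process, so (a) holds with $p$ depending only on $\lambda$.

Next we replace the count of nonzero parameters by the convex penalty
\[
R_1(\theta)=\|\tc\|_1+\sum_{\tau\in\te}\max\{|\tau|-1,0\}.
\]

\begin{theorem}\label{thm:convex}
Let $R=R_1$, and let $P$ be the total number of parameters. Suppose that the frontier examples satisfy $t+K>L$, that $\eta\le\kappa/(2D+2)$, and that
\begin{equation}\label{eq:N2}
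N\ge C\big(PmL\log(2Pn)+\log(1/\rho)\big).
\end{equation}
With probability at least $1-\rho$, the minimum of $\Lreg$ is $\eta D$, and every network with $\Lreg\le\eta D+\epsilon$, where $0\le\epsilon\le\eta\kappa/(C\beta D^2)$, satisfies
\[
\big|h_v^{(L)}(G)-y_v(G)\big|\le\frac{C\beta D}{\eta\kappa}\,\epsilon\,\big(1+y_v(G)\big)
\]
at every node of every graph $G$ with features and weights in $[0,\beta]$.
\end{theorem}

The proof, in Appendix~\ref{app:convex}, shows that a near-minimizer has almost all of its core mass on $D$ weights. After the others are removed, the analysis of setting (b) applies.

Finally, \eqref{eq:N} cannot be improved by more than logarithmic factors when $L=K$.

\begin{theorem}\label{thm:lower}
Let $L=K\ge2$, $d\ge12$ and $0<\eta\le1$. Train on $N$ frontier examples on the path with $K+1$ edges, with $t=1$ and uniform weights, and on both ends of the $0$-step instance on one edge of weight $1$. Suppose that
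\[
1\le N\le\frac{(mK)^2}{C\log^2(2mK/\eta)}.
\]
With probability at least $0.95$, for either penalty of Theorem~\ref{thm:main}, every network within $\eta/4$ of the infimum of $\Lreg$ has error at least $\beta/2$ on some $0$-step or $1$-step instance.
\end{theorem}

With so few examples, memorizing the labels takes fewer parameters than implementing BF. The proof is in Appendix~\ref{app:lower}.

\section{Discussion}

For shortest paths, an aligned architecture and a sparsity penalty turn accuracy on random small instances into accuracy on all instances. Designed examples can save data, but the guarantee does not depend on them.

Our results concern near-minimizers of the loss. They do not show that gradient descent finds one. Two further questions remain open here. The first is whether Theorem~\ref{thm:convex} holds for the plain penalty $\|\theta\|_1$, which also charges small edge parameters. The second is whether graphs of small diameter suffice when their weighted shortest paths have many edges. Our arguments use hop distance to limit what a network can see, and do not cover that case.

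\begin{thebibliography}{99}\small
\bibitem{bartlett} P.~Bartlett, N.~Harvey, C.~Liaw, A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.
\bibitem{beier} R.~Beier, B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J.\ Comput.}, 2006.
\bibitem{dudzik} A.~Dudzik, P.~Veli\v{c}kovi\'c. Graph neural networks are dynamic programmers. \emph{NeurIPS}, 2022.
\bibitem{fetrat} M.~Fetrat Qharabagh, A.~Back de Luca, G.~Giapitzakis, K.~Fountoulakis. Learning to execute graph algorithms exactly with graph neural networks. arXiv:2601.23207, 2026.
\bibitem{goldberg} P.~Goldberg, M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.
\bibitem{mendelson} S.~Mendelson. Learning without concentration. \emph{J.\ ACM}, 2015.
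\bibitem{nerem} R.~R.~Nerem, S.~Chen, S.~Dasgupta, Y.~Wang. Graph neural networks extrapolate out-of-distribution for shortest paths. \emph{COLT}, 2026. Comparisons refer to arXiv:2503.19173.
\bibitem{neyshabur} B.~Neyshabur, R.~Tomioka, N.~Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
\bibitem{numeroso} D.~Numeroso. Approximate graph networks contain exact dynamic programs. arXiv:2612.44607, 2026.
\bibitem{vardi} G.~Vardi, G.~Yehudai, O.~Shamir. On the optimal memorization power of ReLU neural networks. \emph{ICLR}, 2022. arXiv:2110.03187.
\bibitem{velickovic} P.~Veli\v{c}kovi\'c, R.~Ying, M.~Padovano, R.~Hadsell, C.~Blundell. Neural execution of graph algorithms. \emph{ICLR}, 2020.
\bibitem{wittig} S.~Wittig, A.~Vasileiou, R.~R.~Nerem, T.~Stoll, F.~Geerts, Y.~Wang, C.~Morris. Which algorithms can graph neural networks learn? \emph{ICML}, 2026. arXiv:2602.13106.
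\bibitem{xu20} K.~Xu, J.~Li, M.~Zhang, S.~Du, K.~Kawarabayashi, S.~Jegelka. What can neural networks reason about? \emph{ICLR}, 2020.
\bibitem{xu21} K.~Xu, M.~Zhang, J.~Li, S.~Du, K.~Kawarabayashi, S.~Jegelka. How neural networks extrapolate: from feedforward to graph neural networks. \emph{ICLR}, 2021.
\bibitem{yehudai} G.~Yehudai, E.~Fetaya, E.~Meirom, G.~Chechik, H.~Maron. From local structures to size generalization in graph neural networks. \emph{ICML}, 2021.
\end{thebibliography}

\appendix

\section{Definitions and notation}\label{app:defs}

Within a layer, the weight matrices are $W_1^{\agg},\dots,W_m^{\agg}$ and $W_1^{\up},\dots,W_m^{\up}$. The entries of $W_1^{\agg}$ that multiply $h_u$ are its \emph{node weights}. We write $W_1^{\up}=(U\mid Z)$, where $U$ acts on the aggregated vector and $Z$ holds the \emph{skip weights}, which act on $h_v$. All activations are nonnegative.

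A \emph{chain} is a sequence of core weights forming a directed path of neurons from the feature input to the output. In each layer it takes either the \emph{long route}, through the node weights, $W_2^{\agg},\dots,W_m^{\agg}$ and $U$, or the \emph{short route}, through $Z$. It then passes through $W_2^{\up},\dots,W_m^{\up}$. A chain with $k$ long routes has $mL+mk$ weights.

A layer is \emph{active} if $U\ne0$, every $W_j^{\agg}\neq0$, and $f^{\agg}$ has a nonzero node weight or bias. In an inactive layer the aggregated vector is ignored or constant. Indeed, if there are no node weights and no biases, then the self-loop sends the message $0$ and the minimum is $0$. An inactive layer thus applies one fixed function to each node's own feature. Induction on the layers gives the following.

\begin{fact}\label{fact:local}
If there are at most $k$ active layers, then $h_v^{(L)}$ depends only on the features of nodes within $k$ hops of $v$ and the weights of edges with an endpoint within $k-1$ hops of $v$.
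\end{fact}

For $c=(c_0,\dots,c_K)$ with positive entries, define
\[
F_c(G,v)=\min\Big\{c_0x_{u_0}+\sum_{k=1}^Kc_kw_{u_{k-1}u_k}\ :\ u_K=v,\ u_{k-1}\in\cN(u_k)\Big\}.
\]
For $c=\mathbf 1$ this equals $y_v(G)$. Since all terms are nonnegative,
\begin{equation}\label{eq:Fc}
|F_c(G,v)-y_v(G)|\le\|c-\mathbf 1\|_\infty\,y_v(G).
\end{equation}
We will meet the scalar recursion
\begin{equation}\label{eq:scalar}
z_v^{(0)}=x_v,\qquad z_v^{(k)}=\min_{u\in\cN(v)}\sigma\big(\alpha_kz_u^{(k-1)}+\tau_kw_{uv}\big),\qquad\alpha_k>0,\quad1\le k\le K.
\end{equation}
If every $\tau_k>0$, then $z^{(K)}=F_c$ with $c_0=\prod_j\alpha_j$ and $c_k=\tau_k\prod_{j>k}\alpha_j$.

On a frontier example we regard the output $h=h_v^{(L)}$ and the label $y=y_v$ as functions of the edge weights. This includes their dependence through the features of the $t$-step instance. The label is the least weight of an $s$--$v$ path with $t+K$ edges.

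\section{Random weights expose wrong slopes}\label{app:random}

\begin{definition}
Let $\delta>0$. A network is \emph{$\delta$-off} on a frontier example if there is a level $E_j$ with the following property. For every $e\in E_j$ and all values of the other weights, $[0,1]$ splits into at most two intervals, on each of which the function $\psi(w_e)=h-w_e$ satisfies $|\psi(z)-\psi(z')|\ge\delta|z-z'|$.
\end{definition}

This property does not depend on the weights actually drawn.

\begin{lemma}\label{lem:smallball}
If a fixed network is $\delta$-off on a frontier example, then $\Pr\big[|h-y|\le\delta/(8b\phi)\big]\le1/2$.
\end{lemma}

\begin{proof}
For $e\in E_j$, let $w_e+y_e$ be the least weight of an $s$--$v$ path with $t+K$ edges that uses $e$. Then $y_e$ does not depend on $w_e$, and $y=w_e+y_e$ for some $e\in E_j$. Given the other weights, the set of $w_e$ with $|\psi(w_e)-y_e|\le r$ has measure at most $4r/\delta$. A union bound over $e$ gives $\Pr[|h-y|\le r]\le4b\phi r/\delta$.
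\end{proof}

\begin{lemma}\label{lem:uniform}
Under \eqref{eq:N}, with probability at least $1-\rho$, every network with $\|\tc\|_0\le3mL$ and every $\delta>0$ satisfy
\begin{equation}\label{eq:good}
\text{the network is $\delta$-off on all $N$ frontier examples}\quad\Longrightarrow\quad\Lmae\ge\kappa\delta .
\end{equation}
Under \eqref{eq:N2}, the same holds with no restriction on $\theta$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the largest possible number of vectors $\big(\mathbf 1[|h_i-y_i|\le r]\big)_{i\le N}$ on $N$ fixed examples, as $\theta$ ranges over the class in question and $r$ over $\R$.

Suppose first that the width is at most $q$, that $p$ specified parameters are free, and that the others vanish. The indicators are computed in $(2m+1)L+1$ stages, each of which is a ReLU layer, a minimum, or the final test. Fix the outcomes of all comparisons before a given stage. The comparisons in that stage are then decided by the signs of at most $2Nqn^3$ polynomials in $(\theta,r)$ of degree at most $2mL$. By Warren's bound, in the form given in~\cite{goldberg}, any $J$ polynomials of degree at most $\Delta$ in $k$ variables take at most $(8e\Delta J)^k$ sign vectors in $\{-,0,+\}^J$. Multiplying over the stages gives
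\[
\log\Pi=O\big(p\,mL\log(2mLNqn)\big).
\]
For the unrestricted class, take $p=q=P$.

For the sparse class, delete each hidden neuron that has no nonzero outgoing weight. Outgoing weights of hidden neurons are core parameters, so at most $3mL$ hidden neurons remain. Each has at most one edge parameter. The function is therefore computed by a network of width $3mL$ with at most $6mL$ nonzero parameters. Such a network has $\exp(O(mL\log(2mL)))$ possible supports. Hence $\log\Pi=O((mL)^2\log(2mLNn))$.

In both cases the hypothesis on $N$ gives $N\ge512\log\Pi$ and $N\ge32\log(1/\rho)$. Symmetrization, Massart's finite class bound and McDiarmid's inequality require only independence of the examples. They show that, with probability at least $1-\rho$,
\[
\sup_{\theta,r}\ \frac1N\sum_{i=1}^N\Big(\mathbf 1[|h_i-y_i|\le r]-\Pr[|h_i-y_i|\le r]\Big)
\le2\sqrt{\frac{2\log\Pi}N}+\sqrt{\frac{\log(1/\rho)}{2N}}\le\frac14 .
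\]
By Lemma~\ref{lem:smallball}, a network that is $\delta$-off on all examples then has error above $\delta/(8b\phi)$ on at least $N/4$ of them. Dividing by $M$ gives \eqref{eq:good}.
\end{proof}

\begin{lemma}\label{lem:Fcoff}
A network that computes $F_c$ with $c\ne\mathbf 1$ is $\delta$-off on every frontier example, with $\delta=\min\{1,\|c-\mathbf 1\|_\infty\}$.
\end{lemma}

\begin{proof}
Consider the walks in the definition of $F_c$. Those that start more than $t$ hops from $s$ cost at least $c_0\beta$, with equality for the walk that stays at $v$. Every other walk starts exactly $t$ hops from $s$ and moves away from $s$ at each step. Therefore
\[
h=\min\Big\{c_0\beta,\ \min_\pi\sum_{j=1}^{t+K}c_{\max\{j-t,0\}}\,w_{\pi_j}\Big\},
\]
where $\pi$ ranges over the $s$--$v$ paths with $t+K$ edges. Choose $k\in\{0,\dots,K\}$ maximizing $|c_k-1|$. For $e\in E_{t+k}$, the function $h-w_e$ has at most two linear pieces, with slopes $c_k-1$ and $-1$.
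\end{proof}

\section{Sparse GNNs trained on random graphs implement BF}\label{app:sparse}

\subsection{Implementing BF}

We use the construction of~\cite{nerem}. Choose a chain with $K$ long routes. Set its $D$ weights to $1$, and set to $1$ the edge parameter entering the first neuron of each long route. Set all other parameters to $0$. This network computes \eqref{eq:scalar} with $\alpha_k=\tau_k=1$, so it has
\begin{equation}\label{eq:impl}
\Lmae=0,\qquad\|\theta\|_0=D+K,\qquad\|\tc\|_0=R_1(\theta)=D.
\end{equation}

\subsection{Information at the frontier}

Call a network \emph{defective} on a frontier example if, for some level $E_j$, the output $h$ is nonincreasing in $w_e$ for every $e\in E_j$ and all values of the other weights. A defective network is $1$-off.

A network with fewer than $K$ active layers is defective. Indeed, all nodes within $K-1$ hops of $v$ have feature $\beta$, and the endpoints of edges in $E_1$ are at least $K-1$ hops from $v$. By Fact~\ref{fact:local}, $h$ does not depend on the weights in $E_1$.

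With exactly $K$ active layers, we will see that the $k$th has the only opportunity to record the weights in $E_{t+k}$. Call an active layer \emph{edge-free} if its edge parameters vanish. Call it \emph{relaxing} if one coordinate of its output at a node $u$ is
\[
\min_{u'\in\cN(u)}\big(\alpha[h_{u'}]_i+\tau w_{u'u}\big),\qquad\alpha,\tau>0,
\]
and all other coordinates are $0$. The \emph{depth} of a node is its hop distance from $s$ minus $t$, possibly infinite. An edge of $E_{t+k}$ joins depths $k-1$ and $k$.

\begin{lemma}\label{lem:frontier}
Let $1\le k\le K$, $e\in E_{t+k}$ and $0\le j\le K$. Suppose that each of the first $j$ active layers is relaxing or edge-free, and that the $k$th is edge-free if $k\le j$. Then, after $j$ active layers:
\begin{enumerate}
\item[(i)] all nodes of depth greater than $j$ have the same feature, which is independent of the weights;
\item[(ii)] the features at depth $j$ do not depend on $w_e$.
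\end{enumerate}
\end{lemma}

\begin{proof}
Inactive layers preserve both statements, so we induct on $j$. Initially, nodes of positive depth have feature $\beta$. Features at depth $0$ are weights of $t$-edge paths from $s$, and such paths do not use $e$.

For the inductive step, a node of depth greater than $j$ sees only the common feature in (i). A node of depth $j$ sees only features that are independent of $w_e$. This proves both statements if the layer is edge-free.

If the layer is relaxing, then $j\ne k$. Let $u$ have depth at least $j$. Its neighbors of depth at least $j$ have the same feature as $u$, so their messages are at least that of the self-loop. If $u$ has depth greater than $j$, there are no other neighbors, and (i) follows. If $u$ has depth $j$, the remaining messages travel on edges between depths $j-1$ and $j$. None of these is $e$, and (ii) follows.
\end{proof}

\subsection{Sparsity structure}

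\begin{lemma}\label{lem:structA}
Suppose that $\|\theta\|_0\le D+K$ and that the network has different outputs at the two ends of some isolated edge. Then either it is defective on every frontier example, or $\|\theta\|_0=D+K$ and it computes some $F_c$.
\end{lemma}

\begin{proof}
We may assume that there are at least $K$ active layers. Let the isolated edge be $\{s,s'\}$, with weight $w>0$. If $s$ and $s'$ had equal features at some layer, symmetry would keep them equal. Their features therefore differ at every layer. In particular, every matrix $W_j^{\up}$ is nonzero.

The aggregated vectors at $s$ and $s'$ are
\[
\min\{f^{\agg}(h_s\oplus0),f^{\agg}(h_{s'}\oplus w)\}\quad\text{and}\quad
\min\{f^{\agg}(h_{s'}\oplus0),f^{\agg}(h_s\oplus w)\}.
\]
They coincide if $f^{\agg}$ ignores either of its two arguments. Hence each layer has a nonzero skip weight, or has both a nonzero node weight and a nonzero edge parameter. An active layer thus has at least $2m+1$ nonzero weights, and an inactive layer has at least $m$. The total is at least $D+K$, so equality holds throughout. There are exactly $K$ active layers, no biases, and no weights beyond those counted. In the absence of biases, the self-loop keeps $h_s=0$ at every layer. Consequently $h_{s'}\ne0$ at every layer.

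If an active layer has a skip weight, then $W_1^{\agg}$ has just one nonzero entry. By the definition of an active layer it is a node weight, so the layer is edge-free.

An active layer without a skip weight has one node weight, one edge parameter, and one nonzero entry in each of its other matrices. Its output vanishes outside one coordinate, where it has the form
\[
\gamma\min_{u'\in\cN(u)}\sigma\big(\alpha[h_{u'}]_i+\tau w_{u'u}\big),\qquad\gamma\ge0,\quad\alpha,\tau\in\R.
\]
This is positive at $u=s'$. Thus $\gamma>0$, the self-loop gives $\alpha>0$, and the message from $s$ gives $\tau>0$. The layer is relaxing.

If the $k$th active layer is edge-free for some $k$, apply Lemma~\ref{lem:frontier} with $j=K$. The output is independent of every weight in $E_{t+k}$, so the network is defective.

Otherwise all active layers are relaxing. Each inactive layer writes a nonnegative multiple of one input coordinate to one output coordinate. Since $h_{s'}$ never vanishes, these multiples are positive, and each layer reads the coordinate written by the preceding one. The network therefore computes \eqref{eq:scalar} with every $\tau_k>0$.
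\end{proof}

\begin{lemma}\label{lem:structB}
Suppose that $\|\tc\|_0\le D$. Then either the network is defective on every frontier example with $t+K>L$, or $\|\tc\|_0=D$ and it computes some $F_c$.
\end{lemma}

\begin{proof}
If $t+K>L$, then the endpoints of edges in $E_1$ are at least $L$ hops from $v$. By Fact~\ref{fact:local}, these weights affect $h$ only through the node features. A network whose output never depends on node features is therefore defective. We may assume that there is such a dependence, and hence a chain of nonzero weights. We may also assume that there are at least $K$ active layers.

The chain meets all $mL$ update matrices. The aggregation MLP of an active layer has at least $m$ nonzero core parameters: one in each of $W_2^{\agg},\dots,W_m^{\agg}$, and a node weight or bias. These account for the whole budget. So there are exactly $K$ active layers, and each update matrix has one nonzero entry. In an active layer, the nonzero entry of $W_1^{\up}$ lies in $U$, so the chain takes the long route. The chain thus has $D$ weights, and all other core parameters vanish.

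A negative node weight on the chain would make the self-loop message zero. Any other negative weight on it would make the next neuron zero. In either case the output would vanish identically. All weights on the chain are therefore positive. By positive homogeneity the network computes \eqref{eq:scalar} for some real $\tau_k$. If they are all positive, it computes some $F_c$.

Otherwise let $k$ be the first index with $\tau_k\le0$, and let $e\in E_{t+k}$. By Lemma~\ref{lem:frontier} with $j=k-1$, the values $z^{(k-1)}$ at depths at least $k-1$ do not depend on $w_e$. Hence $z^{(k)}$ is nonincreasing in $w_e$ at depths at least $k$. For $j>k$, a node of depth at least $j$ is not incident to $e$, and its neighbors have depth at least $j-1$. As $\alpha_j>0$, induction shows that $z^{(j)}$ is nonincreasing in $w_e$ at depths at least $j$. Taking $j=K$ shows that the network is defective.
\end{proof}

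\subsection{Near-minimizers implement BF}

\begin{lemma}\label{lem:cert}
Assume \eqref{eq:good}. Consider a network with $\Lmae<\kappa$ that satisfies the hypotheses of Lemma~\ref{lem:structA}, or those of Lemma~\ref{lem:structB} with $t+K>L$ for all $N$ examples. Then the second alternative of that lemma holds, and on every attributed graph
\[
|h_v^{(L)}(G)-y_v(G)|\le(\Lmae/\kappa)\,y_v(G).
\]
\end{lemma}

\begin{proof}
We have $\|\tc\|_0\le D+K\le3mL$, so \eqref{eq:good} applies. A defective network would have $\Lmae\ge\kappa$. Hence the network computes some $F_c$. Lemma~\ref{lem:Fcoff} gives $\kappa\min\{1,\|c-\mathbf 1\|_\infty\}\le\Lmae<\kappa$. Thus $\|c-\mathbf 1\|_\infty\le\Lmae/\kappa$, and \eqref{eq:Fc} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:uniform}. By \eqref{eq:impl}, the value $\eta S$ is attained. Suppose $\Lreg(\theta)\le\eta S+\epsilon<\eta(S+1)$. Then $R(\theta)\le S$ and $\Lmae<\kappa$.

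In setting (a) we also have $\Lmae<\Lambda/M$. The labels on an isolated edge of weight $w$ are $0$ and $w$, so equal outputs at its ends contribute at least $w/M$ to $\Lmae$. The outputs must therefore differ on some isolated edge.

In both settings Lemma~\ref{lem:cert} now applies. It gives $R(\theta)=S$, so $\Lreg(\theta)\ge\eta S$ and $\Lmae\le\epsilon$. Its error bound is the one claimed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Let $N'$ be the number of graphs. Condition on the unweighted graphs, and choose one node at hop distance $K+1$ in each graph that has one. These are $N$ independent frontier examples with $\phi=1$ and $b\le n^2/2$. Also $M\le nN'$. By Chernoff bounds, except with probability $\rho/2$, we have $N\ge pN'/2$ and, in case (a), $\Lambda\ge pN'/4$. Then $\kappa\ge p/(32n^3)$ and, in case (a), $\Lambda/M\ge p/(4n)$. Apply Lemma~\ref{lem:uniform} with failure probability $\rho/2$, and conclude as in Theorem~\ref{thm:main}.
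\end{proof}

\begin{remark}\label{rem:zero}
In setting (a), the assumption $t\ge1$ was used only to bound $c_0$ in Lemma~\ref{lem:Fcoff}. We may therefore allow $t=0$, provided that the training set also labels one node of a $0$-step instance lying more than $K$ hops from the source. There the label is $\beta$ and $F_c=c_0\beta$. The relative error is then at most $\epsilon\max\{1/\kappa,M/\beta\}$.
\end{remark}

\section{A convex penalty}\label{app:convex}

For a chain $\pi$, let $|\pi|$ be the product of the absolute values of its weights. Let $A=A(\theta)$ be the sum of $|\pi|$ over all chains with at least $K$ long routes. We show that the data force $A$ to be nearly $1$ or larger, and that a single chain is the cheapest way to achieve this.

\subsection{Sensitivity to distant features}

\begin{lemma}\label{lem:lip}
Suppose that node features are changed by at most $\xi$, and only at nodes at least $K$ hops from $v$. Then $h_v^{(L)}$ changes by at most $A\xi$. Consequently, a network with $A<1$ is $(1-A)$-off on every frontier example with $t+K>L$.
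\end{lemma}

\begin{proof}
For a neuron $\nu$, let $A_j(\nu)$ be the sum of the absolute products over initial segments of chains that end at $\nu$ and cross at least $j$ minima. Associate each message with its sender. We claim that, at a node at least $j$ hops from all changed nodes, the value of $\nu$ changes by at most $A_j(\nu)\xi$. This holds at the input. It is preserved by an affine map followed by a ReLU. It is also preserved by a minimum, which is $1$-Lipschitz in the supremum norm and reads senders at least $j-1$ hops from all changed nodes. Taking $j=K$ at the output proves the first statement.

If $t+K>L$, a weight $w_e$ with $e\in E_1$ affects $h$ only through the features. These are $1$-Lipschitz in $w_e$ and vary only within $t$ hops of $s$, hence at least $K$ hops from $v$. So $h$ is $A$-Lipschitz in $w_e$.
\end{proof}

\subsection{Concentration on one chain}

\begin{lemma}\label{lem:chain}
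If $A>0$, then $g:=\|\tc\|_1-D-\log A$ is nonnegative. If moreover $g\le1/(CD^2)$ and $\|\tc\|_1\le D+1$, then there is a chain with $D$ weights, of absolute values $\omega_1,\dots,\omega_D$, such that
\[
\sum_i|\omega_i-1|\le1\qquad\text{and}\qquad\|\tc\|_1-\sum_i\omega_i=O(Dg).
\]
\end{lemma}

\begin{proof}
All matrix norms in this proof are entrywise $L_1$ norms.

\emph{Step 1: one layer.} Let $r$ be the sum of the norms of the $m+1$ matrices on the long route, and let $a$ be $e^m$ times their product. Let $q=\|Z\|_1$ and $\mu=\min\{r,q\}$. We claim that
\begin{equation}\label{eq:layer}
a+q\le\exp(r+q-1-\mu/7).
\end{equation}
We use $z\le e^{z-1}$ repeatedly. If $r\le5/4$, the AM--GM inequality gives
\[
a\le r\,\frac{(er)^m}{(m+1)^{m+1}}\le r\,\frac{3.4^m}{(m+1)^{m+1}}\le\frac67\,r,
\]
so $a+q\le e^{a+q-1}\le e^{r+q-1-r/7}$. If $r>5/4$, we use $a\le e^{r-1}$ to obtain
\[
a+q\le e^{r-1}(1+e^{-1/4}q)\le e^{r-1+6q/7}.
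\]
This proves \eqref{eq:layer}.

Attach a subscript $\ell$ to these quantities. Let $u_\ell$ be the product of the norms of $W_2^{\up},\dots,W_m^{\up}$ in layer $\ell$, and let $\zeta$ be the total absolute value of all biases. Applying \eqref{eq:layer} in each layer, and $z\le e^{z-1}$ to each factor of $u_\ell$, gives
\begin{equation}\label{eq:Phi}
\Phi:=e^{-mK}\prod_{\ell=1}^Lu_\ell(a_\ell+q_\ell)\le\exp\Big(\|\tc\|_1-D-\zeta-\frac17\sum_\ell\mu_\ell\Big).
\end{equation}

\emph{Step 2: a random chain.} Since $A>0$, we have $\Phi>0$. Independently in each layer, choose the long route with probability $a_\ell/(a_\ell+q_\ell)$, and the short route otherwise. Then choose one entry independently from each matrix on the chosen routes, and from each of $W_2^{\up},\dots,W_m^{\up}$, with probability proportional to its absolute value. A given chain $\pi$ with $j$ long routes is chosen with probability $e^{m(j-K)}|\pi|/\Phi$.

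Let $X=e^{-m(j-K)}$ if the chosen entries form a chain with $j\ge K$ long routes, and let $X=0$ otherwise. Then $0\le X\le1$ and $\mathbb EX=A/\Phi$. In particular $A\le\Phi$. With \eqref{eq:Phi} this gives
\begin{equation}\label{eq:gap}
0\le\zeta+\frac17\sum_\ell\mu_\ell\le g,\qquad\mathbb EX\ge e^{-g}\ge1-g.
\end{equation}
This proves the first statement. Now assume the further hypotheses.

\emph{Step 3: the routes.} Since $\Phi\ge A$, none of the inequalities multiplied in \eqref{eq:Phi} loses more than a factor $e^g$, even with the terms $\mu_\ell$ omitted. Thus $a_\ell+q_\ell\ge e^{r_\ell+q_\ell-1-g}\ge1/3$.

In each layer call the route of total norm $\mu_\ell$ \emph{light}, and the other \emph{heavy}. We have $\mu_\ell\le7g\le5/4$, so $a_\ell\le\mu_\ell$ whenever the long route is light. The light route is therefore chosen with probability at most $3\mu_\ell$. By \eqref{eq:gap}, the event $\mathcal H$ that all chosen routes are heavy has probability at least $1-21g$. Hence
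\[
\mathbb E[X\mid\mathcal H]\ge1-\gamma,\qquad\gamma:=22g<1/3.
\]
Since $X\le e^{-1}$ unless $j=K$, exactly $K$ heavy routes are long. Given $\mathcal H$, we therefore choose independent entries from $D$ fixed matrices, and they form a chain with probability at least $1-\gamma$.

\emph{Step 4: the entries.} Suppose that two independent indices agree with probability at least $1-\gamma>2/3$. Then each takes some value with probability at least $1-\gamma$. These values coincide, since otherwise the indices would agree with probability at most $2\gamma$. Apply this to the row index of each chosen entry and the column index of the next. The first matrix has one column and the last has one row. We obtain a chain $\pi$ whose entries carry at least a fraction $1-2\gamma$ of the norm of each of the $D$ matrices. The core mass outside $\pi$ is at most
\[
\zeta+\sum_\ell\mu_\ell+2\gamma\|\tc\|_1=O(Dg).
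\]

The chain $\pi$ is chosen with probability $|\pi|/\Phi\ge1-21g-2\gamma D$. Thus $\log|\pi|\ge\log A-O(Dg)$, and
\[
\sum_i(\omega_i-1-\log\omega_i)\le\|\tc\|_1-D-\log|\pi|=O(Dg).
\]
Since $\omega-1-\log\omega\ge\frac14\min\{(\omega-1)^2,1\}$ and $Dg$ is small, we get $\sum_i(\omega_i-1)^2=O(Dg)$. By Cauchy--Schwarz, $\sum_i|\omega_i-1|=O(D\sqrt g)$, which is at most $1$ when $C$ is large.
\end{proof}

\begin{lemma}\label{lem:prune}
Suppose that a chain satisfies $\sum_i|\omega_i-1|\le1$, that the core mass outside it is $\delta\le1$, and that all edge parameters lie in $[-2,2]$. Let $\theta^\circ$ be obtained by setting the core parameters outside the chain to $0$. On every graph with features and weights in $[0,\beta]$, the outputs of $\theta$ and $\theta^\circ$ differ by $O(\beta\delta)$.
\end{lemma}

\begin{proof}
The product of $\max\{1,\|W\|_1\}$ over the core parts $W$ of all weight matrices is at most $e^2$. The biases have total mass at most $1$. Each aggregated vector lies between $0$ and the self-loop message, to which the edge parameters contribute nothing. Hence all self-loop activations, aggregated vectors and update activations of $\theta$ are at most $e^2(\beta+1)=O(\beta)$. Any other message has an additional term of size at most $2\beta$ in its first layer. Its activations are thus also $O(\beta)$.

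Let $\Delta_i$ be the largest difference between the two networks at the $i$th neuron of the chain, over all nodes or messages. Let $\delta_i$ be the mass of the removed parameters entering that neuron. The edge terms are the same in both networks, and ReLU and minimum are $1$-Lipschitz. Therefore $\Delta_0=0$ and $\Delta_i\le\omega_i\Delta_{i-1}+O(\beta\delta_i)$. Every product of distinct $\omega_i$ is at most $e$, and $\sum_i\delta_i\le\delta$. The claim follows.
\end{proof}

\subsection{Near-minimizers implement BF}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Work on the event of Lemma~\ref{lem:uniform} for the unrestricted class. By Lemma~\ref{lem:lip}, every network satisfies $\Lmae\ge\kappa\max\{1-A,0\}$. By \eqref{eq:impl}, the value $\eta D$ is attained.

Suppose $\Lreg(\theta)\le\eta D+\epsilon$. Since $\epsilon\le\eta$, we have $\|\tc\|_1\le D+1$ and $\Lmae\le\kappa/2$. Hence $A\ge1/2$, and
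\[
\log A\ge-2\max\{1-A,0\}\ge-2\Lmae/\kappa.
\]
Let $H=R_1(\theta)-\|\tc\|_1\ge0$, and let $g\ge0$ be as in Lemma~\ref{lem:chain}. Since $2\eta/\kappa\le1/2$,
\[
\Lreg(\theta)=\Lmae+\eta(D+\log A+g+H)\ge\eta D+\tfrac12\Lmae+\eta(g+H).
\]
Thus the minimum is $\eta D$. Moreover $\Lmae\le2\epsilon$ and $g,H\le\epsilon/\eta$. In particular, the edge parameters lie in $[-2,2]$.

Lemmas~\ref{lem:chain} and~\ref{lem:prune} now give a network $\theta^\circ$ with $D$ nonzero core parameters. Its outputs are within $O(\beta D\epsilon/\eta)$ of those of $\theta$ on all graphs with features and weights in $[0,\beta]$. These include the training graphs. So $\Lmae(\theta^\circ)=O(\beta D\epsilon/\eta)$, which is less than $\kappa$ by the hypothesis on $\epsilon$. By Lemma~\ref{lem:cert}, $\theta^\circ$ has relative error $O(\beta D\epsilon/(\eta\kappa))$ on every graph. The triangle inequality and $\kappa\le1$ give the stated bound for $\theta$.
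\end{proof}

\section{Lower bounds}\label{app:lower}

A network with $\|\tc\|_0<D$ has $A=0$. By Lemma~\ref{lem:lip}, its output ignores all features $K$ or more hops away. Consider the $0$-step and $1$-step instances on a path with $K+1$ edges of weight $0$, with the source at one end. At the other end the network gives the same output on both, while the labels are $\beta$ and $0$. Hence
\begin{equation}\label{eq:fail}
\|\tc\|_0<D\quad\Longrightarrow\quad\text{the error is at least $\beta/2$ on one of these two instances.}
\end{equation}

We use the following consequence of~\cite[Theorem~3.1]{vardi} for one-dimensional inputs.

\begin{fact}\label{fact:mem}
Take $J\ge2$ points of $[0,2]$ at pairwise distances at least $\Delta\in(0,1]$, with labels in $\{1,\dots,Q\}$. Some ReLU network with an affine output layer, width $12$ and depth $O(\sqrt J\log(2JQ/\Delta))$ fits all the labels exactly.
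\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a network that memorizes the training set. With $2m+2$ nonzero parameters, its first layer computes
\[
h_v^{(1)}=\min_{u\in\cN(v)}\sigma(1-w_{uv})+x_v/\beta.
\]
At the two ends of the single edge this equals $0$ and $1$. At the $i$th frontier example it equals $2-w_i$, where $w_i$ is the weight of the last edge. These $N+2$ values are pairwise at least $\Delta$ apart with probability at least $1-N^2\Delta$. Take $\Delta=1/(20N^2)$.

The labels lie in $[0,K+1]$. Each is within $\eta/2$ of $j\eta/2$ for some integer $1\le j\le\lceil2(K+1)/\eta\rceil$. Apply Fact~\ref{fact:mem} to these integers and multiply the output by $\eta/2$. The resulting network has depth $T=O(\sqrt N\log(2NK/\eta))$ and at most $156$ parameters per layer. Its outputs on the data are positive, so a final ReLU does not change them.

The hypothesis on $N$ gives $155T+3\le mK/2\le m(K-1)$ when $C$ is large. Place this network in the next $T$ update matrices, using skip weights to pass between GNN layers. Use one weight equal to $1$ in each remaining update matrix. The number of nonzero parameters is at most
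\[
2m+2+156T+\big(m(K-1)-T\big)\le2mK-1=D-1.
\]
For either penalty, the loss is at most $\eta/2+\eta(D-1)$. Every network within $\eta/4$ of the infimum therefore has $\|\tc\|_0<D$, and \eqref{eq:fail} applies.
\end{proof}

\begin{remark}\label{rem:needed}
If we assume neither an isolated edge nor $t+K>L$, then Theorem~\ref{thm:main} fails for every $N$. Take $K=t=1$ and $L\ge7$. Train on the last nodes of two-edge paths, with $w_1$ uniform on $[1/2,1]$ and $w_2$ uniform on $[0,1/2]$. Let layer $L-1$ compute $z_v=\min_{u\in\cN(v)}\sigma(1-w_{uv})$, let layer $L$ compute $\sigma(2-z_v-\min_{u\in\cN(v)}z_u)$, and set all earlier layers to zero. At the last node of each path the output is $w_1+w_2$. This network fits the data with $4m+3<D$ nonzero parameters. For either penalty, \eqref{eq:fail} then applies to every network whose loss exceeds the infimum by less than $\eta$.
\end{remark}

\end{document}
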